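# Fixed Points from Improving Directions, No Regret Algorithms, and the Cost of Learning an Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale showed that, for a finite set $\Phi$ of deviations, efficient no $\Phi$-regret learning is equivalent to efficient computation of fixed points. We determine what becomes of this equivalence when $\Phi$ is arbitrary. No $\Phi$-regret learning is possible if and only if approximate fixed points of convex combinations of deviations can be found with boundedly many queries to an oracle that reveals only an improving direction. The theorem needs no assumption on the size, dimension or continuity of $\Phi$. It also covers mixed strategies, and Blackwell approachability in any normed space.

The resulting learner takes exponentially many rounds, and we prove that this is unavoidable. We construct deviation sets in $\mathbb R^n$, containing all constant maps, whose equilibria can be approximated in fully polynomial time in every two-player concave game. Yet every learner, even a randomized one with unlimited computation, has regret $\Omega(T/n^4)$ for all horizons $T$ up to $2^{\Omega(n^{1/3})}$.

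## 1 Introduction

An agent who decides repeatedly under uncertainty can judge her past play by asking whether some fixed rule for altering her decisions would have paid better. Such a rule is called a deviation, and the most she could have gained from a deviation in a set $\Phi$ is her *$\Phi$-regret*. The constant maps give external regret, and the set of all maps gives swap regret. When all players of a game keep their $\Phi$-regret small, their joint play approaches a $\Phi$-equilibrium. A larger $\Phi$ gives a stronger notion of rationality, so one wants to know which sets admit no regret algorithms.

Hazan and Kale [12] answered this question for finite $\Phi$: an efficient algorithm exists exactly when fixed points of convex combinations of the deviations can be approximated efficiently. They suggested that their results should extend to infinite $\Phi$.

For infinite sets, the known general results give sufficient conditions. Gordon, Greenwald and Marks [11] combine fixed points with an external regret algorithm over $\Phi$. Rakhlin, Sridharan and Tewari [18] bound the regret by sequential complexities, and Farina and Perdomo [9] go through multicalibration. These approaches require $\Phi$ itself to be learnable in some sense, which is not necessary. Gradient ascent controls very large families of deviations without learning them [5, 20], and swap regret can be made sublinear whenever external regret can [6, 17]. We know of no earlier fixed point condition that is both necessary and sufficient for arbitrary $\Phi$.

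A second question is whether learning is as powerful as centralized computation. In concave games the two have so far gone together. Both are tractable for linear deviations [7], deviation sets of polynomial dimension [1, 24] and proximal deviations [5]. Both are hard for swap deviations [1, 2, 8]. Gaps are known in other models: for independent learners in Markov games [10], and for restricted families of learners (see the account in [2] of work by Hartline, Wang and Zhang). To our knowledge, no $\Phi$ was known whose equilibria are easy to compute in all two-player concave games while randomized learners cannot minimize $\Phi$-regret at a polynomial rate.

We answer both questions by weakening the access to the map whose fixed point is sought. On a query $x$, the algorithm does not see $\phi(x)$. It sees only some payoff under which $\phi(x)$ is noticeably better than $x$. Our first theorem says that this problem characterizes no regret learning. If $M(\varepsilon)$ is its query complexity and $T(\varepsilon)$ is the number of rounds needed for average regret $\varepsilon$, then
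$$M(\varepsilon)\le T(\varepsilon)\qquad\text{and}\qquad T(3\varepsilon)\le 2\,(\lceil 1/\varepsilon\rceil+1)^{M(\varepsilon)} .$$
The reduction is deterministic and black-box. It is polynomial when the queries come in a constant number of parallel batches.

Computing an equilibrium of a two-player game takes only $O(M(\varepsilon)^2)$ gradient evaluations. Our second theorem shows that the exponential cost of learning is real, so equilibria can be easy to compute and hard to reach by regret minimization. The separating deviation set is built for this purpose.

The first theorem is an analogue, for $\Phi$-regret, of the equivalence between realizable and agnostic online classification [3]. That equivalence has polynomial cost, and the second theorem shows that ours cannot. Our proofs borrow several ideas. Weighting past queries in hindsight underlies the ellipsoid-against-hope method [15] and accuracy certificates [14]. Holding decisions fixed on geometrically separated time scales comes from [6, 17]. Our random payoffs follow the tree constructions of [8, 16], with a fresh test vector for each round as in Tang [21], who credits that device to Zou. We also use heavy paths [19].

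## 2 Preliminaries

### 2.1 Games and Equilibria

In a two-player concave game, player $i$ chooses a point in a convex compact set $K_i$. Her utility $u_i(x_1,x_2)$ is concave in $x_i$. We access the game through supergradients $\nabla_i u_i$ with respect to $x_i$, which have Euclidean norm at most 1. Player $i$ has a possibly infinite set $\Phi_i$ of maps $K_i\to K_i$.

**Definition 1** ($\Phi$-equilibrium). *A distribution $\Psi$ on $K_1\times K_2$ is an $\varepsilon$-approximate $\Phi$-equilibrium if, for $i=1,2$ and all $\phi\in\Phi_i$,*
$$\mathbb E_\Psi\big[u_i(\phi(x_i),x_{-i})-u_i(x_i,x_{-i})\big]\le\varepsilon .$$

Running times count arithmetic operations, including square roots and rounding, and oracle calls.

### 2.2 No regret algorithms

Our equivalence uses very little structure, so we state it abstractly.

**Definition 2** (Regret problem). *A regret problem consists of a set $X$ of moves, a convex set $\mathcal F$ of payoffs, and a family $\mathcal G$ of gain functions $G:X\times\mathcal F\to[-1,1]$, each affine in its second argument. In round $t$ the learner chooses $x_t\in X$ and then observes $f_t\in\mathcal F$. Her regret is*
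$$\mathrm{Regret}(T)=\sup_{G\in\mathcal G}\sum_{t=1}^T G(x_t,f_t).$$

**Example 1: Online convex optimization.** Let $X=K$ be a convex set of diameter at most 1 in a Hilbert space, and let $\mathcal F$ be the unit ball. For $\phi\in\Phi$ put
$$G_\phi(x,g)=\langle g,\phi(x)-x\rangle .$$
This is $\Phi$-regret with linear payoffs. Concave payoffs reduce to linear ones by taking $g_t$ to be a supergradient at $x_t$. So this is the setting of [12], with $\Phi$ unrestricted.

**Example 2: Mixed strategies.** Let $\Phi$ be any set of maps of an action set $A$ to itself, and let $\mathcal F$ be any convex class of functions $A\to[0,1]$. The moves are finitely supported distributions $\mu$ on $A$, and $G_\phi(\mu,f)=\mathbb E_{a\sim\mu}[f(\phi(a))-f(a)]$.

**Example 3: Approachability** [4]. Let $v(x,f)$ take values in a normed space and be affine in $f$. Let $S$ be a convex target with $\|v(x,f)-s\|\le1$ for all $x$, $f$ and $s\in S$. For $\theta$ in the dual unit ball, put $G_\theta(x,f)=\theta(v(x,f))-\sup_S\theta$. The regret is $T$ times the distance from the average vector payoff to $S$.

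**Definition 3** (No regret algorithm). *A no regret algorithm is a rule for choosing $x_t$ from $f_1,\dots,f_{t-1}$ whose worst-case regret is $o(T)$. We write $T(\varepsilon)$ for the least $T\ge1$ at which some rule guarantees $\mathrm{Regret}(T)\le\varepsilon T$.*

Unlike [12], we do not build a polynomial rate into this definition. Rates are the subject of Section 5.

### 2.3 Fixed Points

Write $\mathrm{CH}(\mathcal G)$ for the set of finite convex combinations of gain functions. A move $x$ is an *$\varepsilon$-fixed point* of $G\in\mathrm{CH}(\mathcal G)$ if $G(x,f)\le\varepsilon$ for every $f\in\mathcal F$. In Example 1 this says that $\|\phi(x)-x\|\le\varepsilon$. In Example 2 with linear payoffs it gives the expected fixed points of [22].

A *direction oracle* for $G$ takes a query $x$. If $x$ is an $\varepsilon$-fixed point, the oracle says so. Otherwise it returns an arbitrary $f$ with $G(x,f)>\varepsilon$.

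**Definition 4** (Solver). *An $\varepsilon$-solver with $M$ queries chooses each query as a function of the previous answers. For every $G\in\mathrm{CH}(\mathcal G)$ and every direction oracle for $G$, one of its $M$ queries must be an $\varepsilon$-fixed point. The least such $M$ is denoted $M(\varepsilon)$.*

*A solver has depth $r$ and width $k$ if it makes $r$ batches of $k$ queries, each batch depending only on the answers to earlier batches.*

We regard a solver as defined on all answer sequences in $\mathcal F$, whether or not an oracle could produce them. A solver that finishes early is padded with dummy queries. In Example 1, one evaluation of $\phi$ implements a direction oracle, so a polynomial-time solver gives an FPTAS for fixed points in the sense of [12].

**Lemma 1.** *A query rule is an $\varepsilon$-solver if and only if, for all answers $f_1,\dots,f_M\in\mathcal F$ and the resulting queries $x_1,\dots,x_M$, there is a probability vector $w$ such that*
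$$\sum_{i=1}^M w_i\,G(x_i,f_i)\le\varepsilon\qquad\text{for all }G\in\mathcal G. \tag{1}$$

*Proof.* The rule is a solver exactly when, for all answers, the convex set
$$\{(G(x_i,f_i))_{i\le M}:G\in \mathrm{CH}(\mathcal G)\}$$
misses the open set $(\varepsilon,\infty)^M$. Condition (1) implies that the two sets are disjoint. Conversely, if they are disjoint, a nonzero linear functional $w$ separates them. It is bounded below on $(\varepsilon,\infty)^M$, so $w\ge0$. Normalizing $w$ gives (1). $\square$

We call $w$ a *certificate*. In Example 1, answering each query $x$ by $V(x)$, for any field $V:K\to\mathcal F$, makes the certificate a solution of the expected variational inequality for $V$ [23].

## 3 Computation of $\Phi$-equilibria from fixed points

The two players' solvers will generally produce different weights, so they cannot simply be run side by side. We nest them instead.

**Theorem 2.** *Suppose that $\Phi_i$ has an $\varepsilon$-solver with $M_i$ queries, in the setting of Example 1. Then an $\varepsilon$-approximate $\Phi$-equilibrium of any two-player concave game can be found with $2M_1M_2$ supergradient evaluations. If the solvers compute their queries and certificates in polynomial time, so does this algorithm.*

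*Proof.* Let $x_1^j$ be the $j$-th query of the first solver. Run the second solver from the start, answering each query $x_2$ by $\nabla_2u_2(x_1^j,x_2)$. Its certificate is a distribution $\Psi_j$ on $K_2$. Answer the first solver by
$$g_j=\mathbb E_{x_2\sim\Psi_j}\nabla_1u_1(x_1^j,x_2).$$
Let $w$ be the first solver's certificate. The output $\Psi$ draws $j\sim w$, sets $x_1=x_1^j$ and draws $x_2\sim\Psi_j$.

By concavity and (1), player 2 gains at most $\varepsilon$ from any deviation, conditionally on each $j$. Player 1 gains at most $\sum_jw_j\langle g_j,\phi(x_1^j)-x_1^j\rangle\le\varepsilon$. $\square$

## 4 Equivalence of Fixed Points and No Regret algorithms

**Theorem 3.** *A regret problem admits a no regret algorithm if and only if $M(\varepsilon)$ is finite for every $\varepsilon>0$. Moreover,*
$$M(\varepsilon)\le T(\varepsilon),\qquad T(3\varepsilon)\le 2\,(\lceil 1/\varepsilon\rceil+1)^{M(\varepsilon)} .$$

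The first direction is the argument of [12, Lemma 5]. We observe that it needs only a direction oracle.

**Lemma 4.** $M(\varepsilon)\le T(\varepsilon)$.

*Proof.* Use the learner's moves as queries, and give her the answers as payoffs. After $T(\varepsilon)$ rounds the uniform weights satisfy (1). $\square$

The other direction is harder. A solver chooses its weights after seeing all the answers, and may ignore most of its queries. A learner is charged for every round. We treat the rounds already played as debts and use certificates to pay them off. Earlier queries receive much larger debts than later ones. When an early debt is cleared, we can therefore afford to abandon every query that depended on it.

**Lemma 5.** *Suppose there is an $\varepsilon$-solver of depth $r$ and width $k$, and let $q=\lceil k/\varepsilon\rceil+1$. Then there is a learner such that, for every $T$,*
$$\mathrm{Regret}(T)\le 2\varepsilon T+2kq^{\,r-1}.$$

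*Proof.* Put $B_j=q^{r-j}$ for $1\le j\le r$. Then
$$k\sum_{i>j}B_i\le\frac{kB_j}{q-1}\le\varepsilon B_j. \tag{2}$$

The learner keeps a table with $r$ rows of $k$ slots, all initially empty. A filled slot holds a query, an answer and a positive *balance*. We maintain the following invariant: if a slot in row $j$ is filled, then all earlier rows are full, and its query is the one that the solver assigns to that slot given the answers in those rows. The learner repeats two operations.

*Fill.* If the table is not full, take an empty slot in the first incomplete row, say row $j$. Let $x$ be the solver's query for that slot. Play $x$ for $B_j$ rounds, and let $\bar f\in\mathcal F$ be the average of the observed payoffs. Store $(x,\bar f)$ with balance $B_j$.

*Settle.* If the table is full, it is a complete run of the solver, so it has a certificate $w$. Subtract $\theta w_i$ from the balance of each slot $i$, where $\theta>0$ is as large as possible subject to all balances staying nonnegative. Let $j$ be the first row that now contains a zero balance. Empty the slots of row $j$ with zero balance. Also empty all later rows, and *write off* their remaining balances.

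Both operations preserve the invariant. Each settlement empties at least one slot, so play always continues.

Fix $G\in\mathcal G$ and a time $T$. Since $G$ is affine in the payoff, a completed block of length $B_j$ contributes exactly $B_jG(x,\bar f)$ to the total gain. Its initial balance $B_j$ has since been divided into three parts: subtracted, written off, and still in the table. We bound their contributions in turn.

By (1), the amounts subtracted in one settlement contribute
$$\theta\sum_iw_iG(x_i,\bar f_i)\le\varepsilon\theta .$$
The values $\theta$ sum to at most $T$, so all settlements together contribute at most $\varepsilon T$.

By (2), a settlement whose first zero is in row $j$ writes off at most $\varepsilon B_j$. Charge this to a block in row $j$ whose balance has just reached zero. That block took $B_j$ rounds, and it leaves the table, so it is never charged again. The total written off is thus at most $\varepsilon T$. Since $|G|\le1$, it contributes at most $\varepsilon T$.

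Finally, the balances in the table and the rounds of an unfinished block total at most $k\sum_jB_j\le2kq^{r-1}$. Adding the three bounds proves the lemma. $\square$

*Proof of Theorem 3.* Lemma 4 gives the first inequality and the "only if" direction. Lemma 5 with $k=1$, $r=M(\varepsilon)$ and $T=2q^r$ gives the second inequality.

Now suppose that every $M(\varepsilon)$ is finite. For each $j\ge1$, Lemma 5 gives a learner with regret at most $2T/j+C_j$ at all times $T$, for some constant $C_j$. Run these learners in succession, the $j$-th for $T_j\ge j(C_j+C_{j+1})$ rounds. After $T'$ rounds of phase $J+1$, the total regret is at most
$$\sum_{j\le J}\frac{3T_j}{j}+\frac{2T'}{J+1}.$$
This is sublinear in the number of rounds played. $\square$

The learner of Lemma 5 stores one run of the solver and needs at most one certificate per round. So a solver of constant depth that computes queries and certificates in polynomial time gives a polynomial-time learner. For finite $\Phi$, the construction of [12] is polynomial regardless of depth. The next section shows that no reduction can achieve this in general.

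## 5 Separation of Equilibrium Computation and No Regret algorithms

**Theorem 6.** *For every integer $d\ge1$ there are a convex compact set $K\subset\mathbb R^n$, with $n=\Theta(d^3)$ and diameter at most 3, and a set $\Phi$ of Borel maps $K\to K$ containing all constant maps, with the following properties.*

1. *For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-solver with $O(n^{4/3}/\varepsilon^3)$ queries, which computes its queries and a certificate in time $\mathrm{poly}(n,1/\varepsilon)$. Hence an $\varepsilon$-approximate $\Phi$-equilibrium of any concave game on $K\times K$ can be computed in time $\mathrm{poly}(n,1/\varepsilon)$.*
2. *There is a random sequence of linear payoffs with unit gradients, drawn before play begins, on which every randomized learner has expected $\Phi$-regret $\Omega(T/n^4)$ for every $T\le2^d$.*

*Part 2 also holds for learners that output distributions $\mu_t$ and are scored as in Example 2, provided that $\sum_{t\le T}|\mathrm{supp}\,\mu_t|\le2^d$.*

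Rescale $K$ to diameter 1 and let $\varepsilon$ be a small constant times $n^{-4}$. Then $M(\varepsilon)=O(d^{40})$, while $T(3\varepsilon)>2^d$. So the exponent in Theorem 3 is necessary up to a polynomial.

### 5.1 The deviations

The solver will work in stages of $m+1$ queries. The weights of the first $m$ queries encode the answer to the last one. This costs the solver nothing, since it sets the weights afterwards. A learner's weights are her numbers of plays, so she would have to predict that answer.

Set
$$m=2^{13}(d+1)^3,\qquad \lambda=\frac1{4(d+1)},\qquad \kappa=\frac{\lambda^3}{32m}=\Theta(m^{-2}).$$
Let $K=\{(z,y)\in\mathbb R^m\times[0,1]:\|z\|\le1\}$, so $n=m+1$. Let $P_z$ be the orthogonal projection of $\mathbb R^m$ onto $z^\perp$, with $P_0=I$.

A *root* consists of a precision $j$ and a point $(z,y)\in K$, with $y<1$, whose coordinates are multiples of $2^{-j}$. Each root has its own copy of the following objects.

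- A *label* is a unit vector $\ell=P_zp/\|P_zp\|$, where $p\in\mathbb Z^m$ and $P_zp\ne0$. It is stored as $p$, and different $p$ count as different labels.
- A *stage* is a tuple of labels $\sigma=(\ell_0,\ell_1,\dots,\ell_m)$. A *history* is a finite, possibly empty, sequence of stages.
- A history $h$ *owns* the nodes $a(h,i)$ for $1\le i\le m$, and one node $b(h,\ell_1,\dots,\ell_m)$ for each $m$-tuple of labels.

We identify each node $v$ with a point $(z,y_v)\in K$, where $z$ comes from its root and $|y_v-y|\le2^{-j}$. To get $y_v$, append to the $j$ binary digits of $y$ a description of the root and the node, written in a suffix-free code whose words end in 1. Distinct nodes then give distinct points, even across roots.

Let $F$ assign a vector in $\mathbb R^m$ to each node. For a history $h$ and a stage $\sigma$, define
$$S_F(h,\sigma)=\big\langle\ell_0,F(b(h,\ell_1,\dots,\ell_m))\big\rangle+\sum_{i=1}^m(1+\ell_0[i])\,\big\langle\ell_i,F(a(h,i))\big\rangle .$$
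The coefficients $1,\,1+\ell_0[1],\dots,1+\ell_0[m]$ are nonnegative, and their sum lies between $m/2$ and $2m$.

Call $F$ *admissible* if $F(v)\perp z$ and $\|F(v)\|\le1$ at every node $v=(z,y_v)$, and if every history $(\sigma_1,\dots,\sigma_N)$ of every root satisfies
$$\sum_{j=1}^N S_F\big((\sigma_1,\dots,\sigma_{j-1}),\sigma_j\big)\le2m(d+1). \tag{3}$$

The set $\Phi$ consists of the constant maps, together with all Borel maps $\phi:K\to K$ for which there is an admissible $F$ with
$$\phi(z,y)=\big((1-\kappa^2)z+\kappa F(z,y),\;y\big) \tag{4}$$
at every node. The right side lies in $K$, because $(1-\kappa^2)^2+\kappa^2\le1$.

### 5.2 The solver

**Lemma 7.** *Part 1 of Theorem 6 holds.*

*Proof.* Put $\delta=\varepsilon/2$. We first describe a routine that queries only the nodes of a given root, with first component $z$. For an answer $g\in\mathbb R^{m+1}$, let $g^\perp$ be $P_z$ applied to its first $m$ coordinates.

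If an answer ever has $\|g^\perp\|\le\delta$, the routine stops and puts all its weight on that query. Otherwise it records a label within distance $\delta$ of $g^\perp/\|g^\perp\|$. Rounding $\sqrt m\,g^\perp/(\delta\|g^\perp\|)$ to the nearest integer vector gives such a label.

The routine starts with the empty history and performs $N=\lceil4(d+1)/\delta\rceil$ stages. At history $h$ it queries $a(h,1),\dots,a(h,m)$ and records labels $\ell_1,\dots,\ell_m$. It then queries $b(h,\ell_1,\dots,\ell_m)$, records $\ell_0$, and appends the stage to $h$.

Give a queried node $v$, with answer $g_v$, the weight $\omega_v$ equal to its coefficient in $S_F$ divided by $\|g_v^\perp\|$. By (3), every admissible $F$ satisfies
$$\sum_v\omega_v\langle g_v^\perp,F(v)\rangle\le2m(d+1)+\delta\sum_v\omega_v .$$
Also $\sum_v\omega_v\ge Nm/2$. So the normalized weights $w_v$ satisfy
$$\sum_vw_v\langle g_v^\perp,F(v)\rangle\le2\delta. \tag{5}$$
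This inequality also holds when the routine stops early.

The solver runs projected gradient ascent on $K$ for $R=\lceil9/\delta^2\rceil$ steps, with step size $R^{-1/2}$. At each iterate it chooses, by rounding, a root all of whose nodes are within distance $\delta$ of the iterate. It runs the routine there and uses $\sum_vw_vg_v$ as the gradient. Its certificate is the average of the $R$ weight vectors.

With gradients of norm at most 1 on a set of diameter $D$, this method has external regret at most $(D^2+1)\sqrt R/2$ [25]. Here $D^2=5$, so the regret is at most $\delta R$. Each query is within $\delta$ of its iterate. Hence every constant map has weighted gain at most $2\delta=\varepsilon$.

A map of the form (4) has gain
$$\kappa\langle g_v^\perp,F(v)\rangle+\kappa^2\langle g_v,(-z,0)\rangle$$
at the node $v$. The weighted average of the first term is at most $2\delta\kappa$, by (5). Since $K$ is a product, the $z$-components of the iterates perform gradient ascent on the ball. Their regret against the point 0 bounds the weighted average of the second term by $2\delta\kappa^2$. The total is at most $\varepsilon$.

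By Lemma 1 we have an $\varepsilon$-solver. It makes at most $RN(m+1)=O(md/\varepsilon^3)$ queries, each with a description of polynomial length. The claim about equilibria follows from Theorem 2, whose proof does not use the diameter. $\square$

### 5.3 The regret lower bound

Divide the $m$ coordinates into $d+1$ equal blocks, one for each length $1,2,\dots,2^d$. For each dyadic interval $I\subseteq\{1,\dots,2^d\}$, independently draw a vector $\xi_I\in\mathbb R^m$. Its entries are independent and uniform in $\{\pm m^{-1/2}\}$ on the block for length $|I|$, and zero elsewhere.

The binary expansion of $2^d-t+1$ partitions $\{t,\dots,2^d\}$ into dyadic intervals of distinct lengths. Call this partition $\mathcal I_t$, and put
$$g_t=\sum_{I\ni t}\xi_I,\qquad \psi_t=\sum_{I\in\mathcal I_t}\xi_I .$$
Then $\|g_t\|=1$ and $\|\psi_t\|\le1$. The payoff in round $t$ is $(z,y)\mapsto\langle g_t,z\rangle$. The test vectors $\psi_t$ appear only in the analysis.

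**Lemma 8.** *Suppose that for each round $t$ a list of subspaces of $\mathbb R^m$, each of dimension at most 2, is determined by $g_1,\dots,g_{t-1}$ and the learner's coins. Suppose the lists contain at most $(m+2)2^d$ subspaces in total. With probability at least $3/4$, both of the following hold.*

*(a) $\langle\psi_t,g_s\rangle\ge2\lambda$ whenever $t\le s\le2^d$.*

*(b) The projection of $\psi_t$ onto each subspace in the list for round $t$ has norm at most $\lambda/2$.*

*Proof.* Exactly one interval of $\mathcal I_t$ contains $s$, and it contributes $1/(d+1)=4\lambda$ to $\langle\psi_t,g_s\rangle$. The rest is a sum of at most $m$ independent signs, divided by $m$. By Hoeffding's inequality, (a) fails for a given pair with probability at most $e^{-2m\lambda^2}$.

The vector $\psi_t$ is independent of $g_1,\dots,g_{t-1}$ and the coins. For a unit vector $e$ determined by these, Hoeffding's inequality gives
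$$\Pr\big(|\langle\psi_t,e\rangle|>\lambda/4\big)\le2e^{-m\lambda^2/32}.$$
Apply this to an orthonormal basis of each listed subspace. Since $m\lambda^2=512(d+1)$, the total failure probability is at most
$$4^de^{-1024(d+1)}+4(m+2)2^de^{-16(d+1)}<1/4 . \qquad\square$$

**Lemma 9.** *Suppose that a randomized learner outputs distributions $\mu_1,\dots,\mu_T$ with $\sum_t|\mathrm{supp}\,\mu_t|\le2^d$. Her expected $\Phi$-regret on these payoffs is at least $\kappa^2T/2$.*

*Proof.* Call a point *played* in round $t$ if it is in the support of $\mu_t$. The *mass* of a point $x$ is $\sum_t\mu_t(x)$.

**The lists.** For each point $(z,y)$ played in round $t$, put $\mathrm{span}(z)$ in the list for that round. If the point is a node $b(h,\ell_1,\dots,\ell_m)$, also define
$$A_i=\sum_{s<t}\mu_s(a(h,i))\,P_zg_s,\qquad \pi=\big(\langle\ell_1,A_1\rangle,\dots,\langle\ell_m,A_m\rangle\big). \tag{6}$$
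Add to the list the subspaces $\mathrm{span}(\ell_i,A_i)$ for $1\le i\le m$, and $\mathrm{span}(\pi,\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Lemma 8 applies to these lists. Until the last paragraph of the proof, assume that its conclusions hold.

If $(z,y)$ is played in round $t$, then (a), and (b) for $\mathrm{span}(z)$, give
$$\langle\psi_t,P_zg_s\rangle\ge\lambda\qquad\text{for all }s\ge t. \tag{7}$$
Let $Q$ be a nonnegative combination of the vectors $P_zg_s$ with $s\ge t$, and let $V$ be in the list for round $t$. By (7) and (b),
$$\lambda\|Q\|\le\langle\psi_t,Q\rangle\le\tfrac\lambda2\|Q\|+\mathrm{dist}(Q,V).$$
Writing $\Lambda=2/\lambda\ge16$, we obtain
$$\|Q\|\le\Lambda\,\mathrm{dist}(Q,V). \tag{8}$$

**Heavy stages.** For a history $h$ of a given root, let $\nu(h)$ be the number of played nodes owned by $h$ or by its extensions. Call a stage $\sigma$ *heavy at $h$* if $\nu(h\sigma)>\nu(h)/2$. There is at most one such stage.

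If $\sigma=(\ell_0,\dots,\ell_m)$ is heavy at $h$, the *group* of $h$ consists of the nodes
$$v_0=b(h,\ell_1,\dots,\ell_m),\qquad v_i=a(h,i)\quad(1\le i\le m).$$
Different groups are disjoint.

Fix a group. Let $z$ be the common first component of its nodes, and let $W$ be their total mass. Define two vectors in $(z^\perp)^{m+1}$:
$$U=(U_0,\dots,U_m),\quad\text{where } U_i=\sum_{s\le T}\mu_s(v_i)P_zg_s,$$
$$c=\big(\ell_0,\ (1+\ell_0[1])\ell_1,\ \dots,\ (1+\ell_0[m])\ell_m\big).$$
Let $\alpha c$ be the point nearest to $U$ on the ray $\{\alpha c:\alpha\ge0\}$. Write $U-\alpha c=e=(e_0,\dots,e_m)$ and $E=\|e\|$. We claim that
$$E\ge2\kappa W. \tag{9}$$

**Proof of (9).** We first show that
$$\|U_0\|\le\Lambda(\Lambda+2)E. \tag{10}$$
This is clear if $v_0$ is never played. Otherwise let $t$ be the first round in which it is played, and take $A_i$ and $\pi$ from (6).

For $1\le i\le m$, the vector $Q_i=U_i-A_i$ collects the rounds from $t$ onward, and
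$$A_i+Q_i=\alpha(1+\ell_0[i])\ell_i+e_i. \tag{11}$$
Thus $Q_i$ is within distance $\|e_i\|$ of $\mathrm{span}(\ell_i,A_i)$. By (8), $\|Q_i\|\le\Lambda\|e_i\|$.

Taking the inner product of (11) with $\ell_i$ now gives
$$\big|\alpha\ell_0[i]-(\pi[i]-\alpha)\big|\le(\Lambda+1)\|e_i\|.$$
Squaring and summing over $i$, we get $\|\alpha\ell_0-(\pi-\alpha\mathbf 1)\|\le(\Lambda+1)E$. So $U_0=\alpha\ell_0+e_0$ is within distance $(\Lambda+2)E$ of $\mathrm{span}(\pi,\mathbf 1)$. Only rounds from $t$ onward contribute to $U_0$, so (8) gives (10).

It follows that $\alpha\le\|U_0\|+E\le(\Lambda+1)^2E$. Since $\|c\|\le2\sqrt m$,
$$\|U\|\le\alpha\|c\|+E\le3\sqrt m\,\Lambda^2E.$$
If $W>0$, apply (7) at the first round in which any node of the group is played. This gives
$$\lambda W\le\sum_{i=0}^m\|U_i\|\le\sqrt{m+1}\,\|U\|\le4m\Lambda^2E .$$
Hence $E\ge\lambda^3W/(16m)=2\kappa W$, which is (9).

**The deviation.** Define $F:K\to\mathbb R^m$ as follows.

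- On each group, put $F(v_i)=e_i/E$, or $F(v_i)=0$ if $E=0$.
- At each played point $(z,y)$ outside the groups, put $F(z,y)=P_z\psi_t$, where $t$ is the first round in which it is played.
- Everywhere else, put $F=0$.

At every point, $F(z,y)\perp z$ and $\|F(z,y)\|\le1$. On each group, the optimality of $\alpha$ gives $\langle c,e\rangle\le0$ and $\langle U,e\rangle=E^2$.

We check (3) along an arbitrary history. A heavy stage contributes at most 0, since $\langle c,e\rangle\le0$. A stage taken at a prefix $h$ with $\nu(h)=0$ contributes 0, since $F$ vanishes on the nodes owned by $h$. Every other stage starts from $\nu\ge1$ and at least halves $\nu$. The count $\nu$ never increases and is initially at most $2^d$, so there are at most $d+1$ such stages. Each contributes at most $2m$. Therefore $F$ is admissible.

Define $\phi$ by (4) on all of $K$. Since $F$ has finite support, $\phi$ is Borel, and so $\phi\in\Phi$. Its total gain is
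$$\kappa\sum_t\mathbb E_{x\sim\mu_t}\langle g_t,F(x)\rangle-\kappa^2\sum_t\mathbb E_{(z,y)\sim\mu_t}\langle g_t,z\rangle .$$
In the first sum, a group contributes $E\ge2\kappa W$. By (7), every other played point contributes at least $\lambda\ge2\kappa$ times its mass. So the first sum is at least $2\kappa T$. The second sum is at most $T$. The regret is therefore at least $\kappa^2T$.

If the conclusions of Lemma 8 fail, the choice $F=0$ still shows that the regret is at least $-\kappa^2T$. The expected regret is thus at least $(\frac34-\frac14)\kappa^2T$. $\square$

A learner who plays points is the case in which each $\mu_t$ is a point mass. Since $\kappa^2=\Theta(n^{-4})$, Lemmas 7 and 9 prove Theorem 6. The argument does not cover mixed strategies of unlimited support that are scored in expectation and never sampled.

### 5.4 Lipschitz deviations

The construction stores the names of nodes in low-order bits and allows discontinuous deviations. Neither is needed once the solver's accuracy is fixed in advance.

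**Corollary 10.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there are a convex compact set $K$, of dimension $\mathrm{poly}(d,1/\varepsilon)$ and diameter at most 3, and a set $\Phi$ of $\mathrm{poly}(d,1/\varepsilon)$-Lipschitz deviations containing the constant maps, with the following properties. An $\varepsilon$-solver computes its queries and a certificate in time $\mathrm{poly}(d,1/\varepsilon)$. Every randomized learner has expected regret $\Omega(T/d^{12})$ on the payoffs of Section 5.3 for all $T\le2^d$, with a constant independent of $\varepsilon$.*

*Proof.* Keep only histories of at most $N$ stages, and only labels with integer entries of absolute value at most $\sqrt m/\delta+1$. These suffice for Lemma 7. Within its root, each node now has a binary description of a common length $L=\mathrm{poly}(d,1/\varepsilon)$.

Replace the interval $[0,1]$ by the cube $Y=[0,L^{-1/2}]^L$, so that $n=m+L$. Put $\Delta=\delta/(4\sqrt n)$. The roots are now the points $(z,y)\in K$ with coordinates in $2\Delta\mathbb Z$ and with $y+\Delta\mathbf 1\in Y$. Place the node with description $\beta\in\{0,1\}^L$ at $(z,y+\Delta\beta)$. Distinct nodes are at least $\Delta$ apart, and every point of $K$ is within $\delta$ of all the nodes of some root. The proofs of Lemmas 7 and 9 apply unchanged. It remains to show that Lipschitz deviations witness the regret.

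Take a uniformly shifted cubic grid whose cells have side $s=\min(\Delta/2,\kappa^2/8)/\sqrt n$. Each cell contains at most one node. Represent a cell that meets $K$ by its node if it has one, and otherwise by any of its points in $K$. Write $\bar x$ for the representative of the cell of $x$.

Call $x$ *interior* if it is at distance at least $s'=s\kappa^2/(32n)$ from the boundary of its cell. The learner's plays are independent of the shift. So each play fails to be interior with probability at most $2ns'/s=\kappa^2/16$.

Apply Lemma 9 to the learner who plays $\bar x_t$, and let $\phi$ be the deviation constructed there. Put $\phi'(x)=\phi(\bar x)$ at all nodes and all interior played points. Any two of these points either share a cell, and hence a value, or are at least $s'$ apart. Thus $\phi'$ is $(3/s')$-Lipschitz on them.

By Kirszbraun's theorem [13], a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Extend $\phi'$ and compose it with the projection onto $K$. The result agrees with $\phi$ on the nodes, so it is an allowed deviation.

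Compare the gain of $\phi'$ at $x_t$ with the gain of $\phi$ at $\bar x_t$. Replacing $\bar x_t$ by $x_t$ loses at most $\kappa^2/8$. A play that is not interior loses at most 2 more, which is at most $\kappa^2/8$ in expectation. So the expected regret against the $(3/s')$-Lipschitz allowed deviations is at least $\kappa^2T/4=\Omega(T/d^{12})$. Let $\Phi$ be the set of these deviations. The solver remains valid for this smaller set. $\square$
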